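# How Many Unrelated Sources Are Worth a Known Prior? Sharp Relative Regret for Transfer Learning in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Li (2023) asked what a source can contribute to a nonparametric regression when it does not resemble the target. We study a target function and $m$ source functions drawn independently from one centred Gaussian process with unknown covariance. They are observed at $n$ common design points, with Gaussian errors of known variances $\sigma_Q^2$ for the target and $\sigma_P^2\le\sigma_Q^2$ for the sources. The benchmark is the Bayes risk $\mathcal R^*$, at the design points, of an oracle that knows the covariance.

Suppose the covariance is determined by one unknown feature vector per design point, each taken from a known list of at most $e^H/(2n)$ vectors. For $m\ge CH$ we construct an estimator with risk at most
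$$\mathcal R^*+C\frac Hm\Big(\mathcal R^*+\sigma_P^2+\frac{\sigma_Q^2}{n}\Big),$$
where $C$ is an absolute constant. Any other covariance pays in addition a multiple of its squared Wasserstein distance to this model. With accurate sources the regret is thus a small fraction of the oracle's own risk, although the covariance may contain of order $nH$ unknown bits. No smoothness, eigenvalue, identifiability or task diversity condition is used, and a lower bound shows that the order $H/m$ cannot be improved in general.

As an application, consider random series in an unknown dictionary with at most $L$ terms active at each point. Assume $2\le L\le n^{1/8}$, polynomially bounded variances, noiseless sources and $\mathcal R^*\ge\sigma_Q^2/n$. Then the Bayes risk is uniformly attainable up to a factor $1+o(1)$ if and only if $m/(L\log n)\to\infty$. The estimator uses exhaustive search.

## 1. Introduction

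### 1.1 Problem setup

Guarantees for transfer learning usually require the target function to be close to a source function, or to a simple transformation of one. Lin and Li (2023) challenged this requirement. They weighted the target responses by a fitted source function, reported gains even from unrelated sources, and compared the effect with the paradox of James and Stein (1961). Their theory still needs the adjustment from source to target to be smooth, and they ended with an open question:

- *Which knowledge can pass from the sources to the target when no similarity is assumed?*

The comparison with Stein suggests a precise version. In the empirical Bayes reading of the paradox, unrelated quantities are independent draws from one population, and they help each other by revealing that population. We therefore let the source and target functions be independent draws from a centred Gaussian process. If its covariance were known, the sources would be useless. The best that transfer can do is to reach the risk of an oracle that knows the covariance. This leads to a quantitative question:

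- *How many unrelated source functions are needed to do as well as that oracle?*

Two features make it difficult. The covariance may have unknown parameters at every design point, for example a rough multiplicative factor, a hidden covariate or a local basis. Moreover, the oracle's risk tends to zero. A regret of order $\sigma_Q^2/m$ is therefore negligible only when $m$ is polynomial in $n$.

### 1.2 Notion and contribution

*a) Complexity per design point.* We describe a covariance by one feature vector per design point. The complexity $H$ is the description length of a single feature, plus $\log(2n)$. Features at different points need not be related.

*b) Anchored source-function weighting.* A small set of anchor points is guessed, together with their features. The sources then supply the weights that express every other point through the anchors. Only the anchors enter the model selection penalty, and their number is proportional to the oracle's degrees of freedom.

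*c) Sharp relative regret.* In the Gaussian model of Section 2.1, with a correct working model and $m\ge CH$, the regret is at most $C(H/m)(\mathcal R^*+\sigma_P^2+\sigma_Q^2/n)$. This is a case of an oracle inequality valid for every covariance (Theorem 2.1). Theorem 2.2 gives a matching lower bound over polynomial ranges of the parameters.

*d) Logarithmically many sources.* Suppose the sources are noiseless, the variances are polynomially bounded and $\mathcal R^*\ge\sigma_Q^2/n$. Then $m\gg\log n$ sources give the Bayes risk, including its constant, for a known Hölder kernel with an arbitrary unknown deformation and an arbitrary unknown multiplicative factor. For an unknown dictionary with $2\le L\le n^{1/8}$ active terms per point, the exact requirement is $m\gg L\log n$.

### 1.3 Review of related work

Nonparametric transfer rates are available under several relations between source and target. These include a nearly polynomial offset (Cai and Pu, 2024), a local transformation (Halconruy, Bobbia and Lejamtel, 2026) and a known operator (Xiang, Zhou and Yang, 2026). We impose no relation between the functions.

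For shared representations, Maurer, Pontil and Romera-Paredes (2016) obtain an additive error of order $m^{-1/2}$ with random tasks. Tripuraneni, Jordan and Jin (2020) obtain faster rates under task diversity, a condition that can require exponentially many sources for nonlinear prediction functions (Xu and Tewari, 2021). Cai, Chakraborty and Kpotufe (2026) give sharp rates for a shared linear subspace. These results concern rates and do not give a risk ratio tending to one.

The closest work is in empirical Bayes theory. Efron and Morris (1972) treat an unstructured covariance and need more tasks than coordinates. Wang, Kim and Kaelbling (2018) likewise need more source functions than target evaluations. Information bounds such as that of Baxter (1997) divide the complexity of the whole prior by $m$. In our setting that approach gives the regret $\sigma_Q^2H/m$, which is also the order of the clustering term in Gao et al. (2016). Theorem 2.1 replaces $\sigma_Q^2$ by $\mathcal R^*+\sigma_P^2+\sigma_Q^2/n$.

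Learning a deformation from replicated fields goes back to Sampson and Guttorp (1992); see also Lawrence (2005). Chen and Sanz-Alonso (2024) estimate precision matrices from polylogarithmically many samples, for elliptic operators and known locations. We use no geometry on the design points.

Several of our tools have known origins. Anchors are the landmarks of Nyström approximation (Williams and Seeger, 2001), and Katzfuss (2017) applies them recursively to the residuals of a known process. Lemma S.2 adapts the barrier method of Batson, Spielman and Srivastava (2012), as used for column selection by Boutsidis, Drineas and Magdon-Ismail (2014). Guessing a small part of the problem and decoding the rest is in the spirit of sample compression (Littlestone and Warmuth, 1986). The selection argument follows Barron and Cover (1991) and Zhang (2006).

### 1.4 Article structure

Section 2 gives the models, the estimator and the two main theorems. Section 3 treats unknown dictionaries and hidden covariates. Section 4 contains examples, and Section 5 concludes. The proofs are in the Supplement Material.

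## 2. Methodology for unrelated nonparametric models

### 2.1 Models

Let $x_1,\dots,x_n$, $n\ge2$, be fixed points of an arbitrary set. We identify a function with its vector of values and observe
$$\begin{aligned}
&\text{(P}_j\text{-model)}&&Y^P_{ji}=r^P_j(x_i)+\varepsilon^P_{ji},\qquad j=1,\dots,m,\\
&\text{(Q-model)}&&Y^Q_i=r^Q(x_i)+\varepsilon^Q_i .
\end{aligned}$$
The following conditions hold throughout.

- **C1.** The vectors $r^Q,r^P_1,\dots,r^P_m$ are independent $N(0,K)$, with $K$ unknown.
- **C2.** The errors are centred Gaussian and independent of each other and of the functions. Their variances $\sigma_P^2$ and $\sigma_Q^2$ are known, with $0\le\sigma_P\le\sigma_Q$ and $\sigma_Q>0$.

The case $\sigma_P=0$ describes source functions that can be evaluated exactly. A small $\sigma_P$ describes replicated source measurements. A random design is covered by conditioning on it.

Write $|\cdot|$ for the Euclidean norm and $\mathcal R(\hat r,K)=n^{-1}\mathbb E|\hat r-r^Q|^2$. The oracle and its risk are
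$$r^*=Y^Q-\sigma_Q^2(K+\sigma_Q^2I)^{-1}Y^Q,\qquad \mathcal R^*(K)=\frac{\sigma_Q^2}{n}\operatorname{tr}\{K(K+\sigma_Q^2I)^{-1}\}.$$
Since $r^*$ is the conditional mean of $r^Q$ given all the data, every estimator satisfies
$$\mathcal R(\hat r,K)-\mathcal R^*(K)=n^{-1}\mathbb E|\hat r-r^*|^2.\tag{2.1}$$

A *working model* is given by known finite nonempty subsets $\Psi_1,\dots,\Psi_n$ of a Hilbert space:
$$\mathcal M=\big\{(\langle\psi_i,\psi_{i'}\rangle)_{i,i'\le n}:\psi_i\in\Psi_i\big\},\qquad H=\log\big(2n\max_i\#\Psi_i\big).$$
For example, take any known kernel $\kappa$ on a finite set $\mathcal Z$. The matrices $(\kappa(\phi(x_i),\phi(x_{i'})))$, over all maps $\phi$ into $\mathcal Z$, form a working model with $H=\log(2n\,\#\mathcal Z)$.

We do not assume $K\in\mathcal M$. Let $\mathsf W(K,K')$ be the quadratic Wasserstein distance between $N(0,K)$ and $N(0,K')$, and put
$$\epsilon^2(K,\mathcal M)=n^{-1}\inf_{K'\in\mathcal M}\mathsf W^2(K,K').$$

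Finally, call $K$ *$L$-local* if $K=BB^T$ for a matrix $B$ with at most $L$ nonzero entries in each row. The functions are then Gaussian random series with at most $L$ terms active at each design point. The total number of terms is unrestricted.

### 2.2 The method

We first define a recursive routine $\mathsf{Fit}$. It receives lists $\Psi_i$ and independent vectors $u_1,\dots,u_m\sim N(0,K)$, and returns an estimate $\hat\Omega$ of $(K+I)^{-1}$ with $0\prec\hat\Omega\preceq I$. It uses absolute constants $s\in(0,1)$ and $C_*\ge48$, fixed in Proposition S.4. Ties are broken in a fixed order.

If $m\le C_*H$, the routine returns $I$. Otherwise it forms three disjoint batches of size $q=\lfloor m/3\rfloor$.

An *anchor system* $\alpha$ is a sequence of triples $(i_l,\nu_l,\varphi_l)$, $l=1,\dots,k$, with
$$1\le k\le 9(n+1)/s,\qquad i_l\in\{1,\dots,n\},\qquad n\nu_l\in\{1,\dots,3n^2\},\qquad\varphi_l\in\Psi_{i_l}.$$
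Each triple specifies a design point, an artificial noise variance and a guessed feature. The *anchor reading* of a vector $u$ is
$$w=\big(u(x_{i_l})+\sqrt{\nu_l}\,\zeta_l\big)_{l\le k},$$
with fresh standard normal variables $\zeta_l$. Take orthonormal vectors $f_l$ orthogonal to all the lists, enlarging the Hilbert space if needed. Define
$$\chi_l=\varphi_l+\sqrt{\nu_l}f_l,\quad \Sigma=(\langle\chi_l,\chi_{l'}\rangle),\quad N=\operatorname{diag}(\nu_l),\quad \beta(\psi)=(\langle\psi,\chi_l\rangle)_{l\le k}\,\Sigma^{-1}.$$
If the guess is right, the row vector $\beta(\psi)$ gives the best prediction from $w$ at a point with feature $\psi$. Steps 1 and 2 are carried out for every $\alpha$.

**Step 1 (weights).** Let $\mathcal A$ be the set of $n\times k$ matrices $A$ whose $i$th row lies in $\beta(\Psi_i)$ for each $i$, and which satisfy $ANA^T\preceq sI$. Discard $\alpha$ if $\mathcal A$ is empty. Otherwise let $\hat A$ minimize $\sum_j|u_j-Aw_j|^2$ over $\mathcal A$, using the first batch.

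**Step 2 (residual covariance).** Apply $\mathsf{Fit}$, with the same $H$, to the vectors $(u_j-\hat Aw_j)/\sqrt s$ from the second batch and the lists
$$\Psi_i'=\Big\{s^{-1/2}\Big(\psi-\sum_l\beta_l(\psi)\chi_l\Big):\psi\in\Psi_i\Big\}.$$
Call the output $\tilde\Omega$. With $h(y)=1/\max(y,1/2)-1$ acting on eigenvalues, set
$$\hat S=s\,h(\tilde\Omega),\qquad C_\alpha=\hat A\Sigma\hat A^T+\hat S+I.$$

**Step 3 (selection).** Add independent $N(0,I)$ vectors to the third batch, obtaining $V_1,\dots,V_q$. Let $p_\alpha$ be the $N(0,C_\alpha)$ density and $\ell_\alpha=3H(k+1)$. Choose $\hat\alpha$ to maximize
$$\tfrac12\sum_j\log p_\alpha(V_j)-\ell_\alpha,\tag{2.2}$$
and return $\hat\Omega=C_{\hat\alpha}^{-1}$.

We can now define the transfer estimator. If $\sigma_P^2\le\sigma_Q^2/2$, put $t=\sigma_Q^2-\sigma_P^2$. Run $\mathsf{Fit}$ on the vectors $Y^P_j/\sqrt t$ with the lists $(\Psi_i+\sigma_Pg_i)/\sqrt t$, where the $g_i$ are orthonormal and orthogonal to the lists. In the outermost Step 3, include $V_0=Y^Q/\sqrt t$ in the sum (2.2). The estimator is
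$$\hat r^Q=\big(I-t^{-1}\sigma_Q^2\hat\Omega\big)Y^Q.\tag{2.3}$$
It is a weighted sum of the target responses, and every candidate weight matrix is built from the sources.

If $\sigma_P^2>\sigma_Q^2/2$, no anchors are needed. Add noise to the sources to bring their error variance to $\sigma_Q^2$, and divide all $m+1$ response vectors by $\sigma_Q$. Apply (2.2) to the candidates $I+K'/\sigma_Q^2$, $K'\in\mathcal M$, each with penalty $nH$. Then use (2.3) with $t=\sigma_Q^2$.

### 2.3 Theoretical properties

**Theorem 2.1.** *There is an absolute constant $C$ such that, under C1 and C2, the following holds. If $m\ge CH$, then for every covariance $K$,*
$$\mathcal R(\hat r^Q,K)-\mathcal R^*(K)\le C\left\{\frac Hm\Big(\mathcal R^*(K)+\sigma_P^2+\frac{\sigma_Q^2}{n}\Big)+\epsilon^2(K,\mathcal M)\right\}.\tag{2.4}$$
*Given at most $n$ working models, one estimator satisfies (2.4) simultaneously for all of them with $m\ge CH$.*

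**Remark 2.1.** Let $K\in\mathcal M$ and $\sigma_P^2+\sigma_Q^2/n=O(\mathcal R^*)$. The efficiency relative to the oracle is then $1-O(H/m)$, whatever the spectrum of $K$. The features need not be identifiable, and the proof does not recover them.

**Theorem 2.2.** *Fix $0<a<1$ and take $\sigma_Q=1$. There are $c>0$ and $n_0$, depending only on $a$, with the following property. Let $n\ge n_0$, $m\ge1$, $2\le L\le n^{a/4}$ and $0<\rho\le1$. Put*
$$\Delta=\min\Big\{1,\ \frac{L\log n}{m}(\rho+\sigma_P^2)\Big\},$$
*and suppose $\min(\rho,\Delta)\ge n^{a-1}$. Then there is a working model $\mathcal M$ with $H\le L\log n$ such that*
$$\inf_{\hat r}\max_{K\in\mathcal M}\{\mathcal R(\hat r,K)-\mathcal R^*(K)\}\ge c\Delta.$$
*Every $K\in\mathcal M$ is $L$-local, has diagonal entries at most $2$, and satisfies $\rho/2\le\mathcal R^*(K)\le2\rho$.*

**Remark 2.2.** In this range, and for $m\ge CL\log n$, the two bounds agree up to constants. Both $H\mathcal R^*/m$ and $H\sigma_P^2/m$ are therefore unavoidable in (2.4), even when the oracle's risk decays polynomially. The lower bound concerns the worst working model, and a particular model can be easier.

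## 3. Extensions

The approximation term in (2.4) allows us to pass to continuous families. Let $\mathcal K_L$ be the set of all $L$-local covariances with diagonal entries at most $n^2\sigma_Q^2$.

**Theorem 3.1.** *Under C1 and C2 there is one estimator, depending only on the data and the error variances, with the following property. For every covariance $K$ and every $1\le L\le n$ with $m\ge CL\log(nm)$,*
$$\mathcal R(\hat r^Q,K)-\mathcal R^*(K)\le C\left\{\frac{L\log(nm)}m\Big(\mathcal R^*(K)+\sigma_P^2+\frac{\sigma_Q^2}{n}\Big)+\epsilon^2(K,\mathcal K_L)\right\},$$
*where $C$ is an absolute constant.*

The estimator is not given the dictionary, the supports of its elements, the value of $L$, or the coordinates of the design points.

**Corollary 3.2.** *Let $\sigma_P=0$ and $n\to\infty$, with $m=m_n\ge1$ and $2\le L=L_n\le n^{1/8}$. Then*
$$\inf_{\hat r}\ \sup_{K\in\mathcal K_L:\ \mathcal R^*(K)\ge\sigma_Q^2/n}\ \frac{\mathcal R(\hat r,K)}{\mathcal R^*(K)}\longrightarrow1
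\quad\text{if and only if}\quad\frac{m}{L\log n}\longrightarrow\infty .$$

Next let $\kappa$ be a known correlation kernel on $[0,1]^p$ with $1-\kappa(z,z')\le B_0|z-z'|^\gamma$ for some $\gamma>0$. All Matérn and Gaussian kernels qualify.

**Corollary 3.3.** *Suppose*
$$K_{ii'}=a(x_i)\,a(x_{i'})\,\kappa(\phi(x_i),\phi(x_{i'})),$$
*where $\phi$ is an arbitrary unknown map into $[0,1]^p$ and $a$ is an arbitrary unknown function with $|a|\le n\sigma_Q$. There is $C=C(p,B_0,\gamma)$ such that, if $m\ge C\log(nm)$, one estimator satisfies, for all such $K$,*
$$\mathcal R(\hat r^Q,K)-\mathcal R^*(K)\le\frac{C\log(nm)}m\Big(\mathcal R^*(K)+\sigma_P^2+\frac{\sigma_Q^2}n\Big).$$

**Remark 3.1.** When $\phi$ is the identity, the factor $a$ cancels in the ratio of the target to a source. This is a random version of the multiplicative structure of Lin and Li (2023). For a general $\phi$, the ratio need have no regularity in $x$, and the conclusion is unchanged.

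## 4. Illustrative examples

Take $\sigma_Q=1$ and $\sigma_P=0$.

*The sources are needed.* In Corollary 3.3 let $a\equiv1$, and suppose $\kappa(z,z')<1$ for some $z,z'$. Draw the $\phi(x_i)$ independently and uniformly from $\{z,z'\}$. Even if the two values of the target function are revealed, a target-only estimator faces $n$ independent two-point problems. Its average risk is bounded below by a positive constant, whereas $\mathcal R^*\le2/n$.

*A polynomial saving in the number of sources.* Let each function be a Brownian motion sampled at the times $1/n,\dots,1$, listed in a common unknown order. The lists $\Psi_i=\{\mathbf 1_{[0,l/n]}:l\le n\}$ give $H=\log(2n^2)$. The eigenvalues of $K$ satisfy $\lambda_l\asymp n/l^2$, so $\mathcal R^*\asymp n^{-1/2}$. By Ky Fan's principle, an estimator with values in the span of the sources has risk at least $n^{-1}\sum_{l>m}\lambda_l\asymp1/m$ for $m\le n/2$. It needs of order $\sqrt n$ sources to reach the oracle's rate. Theorem 2.1 reaches the rate and the constant with $m\gg\log n$.

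*State space priors.* Let $r(x_i)=c_i^TT_i$, where the $T_i\in\mathbb R^p$ form a centred Gaussian Markov chain in some order. The order, the transitions and the vectors $c_i$ may all be unknown. Generate the middle state first, and then generate the two conditionally independent halves recursively. Each state is linear in the innovations of its ancestors in a balanced binary tree. Hence $K$ is $L$-local with $L=p\lceil\log_2(n+1)\rceil$. For fixed $p$, variances at most $n^2$ and $\mathcal R^*\ge1/n$, Theorem 3.1 gives the risk $(1+o(1))\mathcal R^*$ once $m\gg\log^2n$.

## 5. Conclusions and future works

For independent Gaussian tasks, the knowledge that passes from the sources to the target is the optimal smoother. The number of sources sufficient to learn it is set by the complexity of one design point, and the resulting relative regret has the best possible order.

The theory has four limitations. The tasks are Gaussian, the design is common to all tasks, the loss is measured at the design points, and the error variances are known. The estimator also requires exhaustive search and has large constants, and we report no simulations. It would be useful to identify the working models for which (2.4) is attainable in polynomial time, and to obtain the same relative bound for prediction at new points.

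---

# Supplement Material

## S.1 Preliminary facts

For a random vector $y$ write $\|y\|=(\mathbb E|y|^2)^{1/2}$. The Frobenius norm is $\|\cdot\|_F$, and $\mathrm{KL}(K,K')$ is the Kullback–Leibler divergence $\mathrm{KL}(N(0,K)\,\|\,N(0,K'))$. We use three standard facts.

**(F1)** $\mathsf W$ is a metric, and it is attained by a jointly Gaussian coupling. For covariances $K,K',S$,
$$\mathsf W(K+S,K'+S)\le\mathsf W(K,K')\le\|K^{1/2}-K'^{1/2}\|_F.$$

**(F2)** For $t>0$, $\mathrm{KL}(K+tI,K'+tI)\le\mathsf W^2(K,K')/(2t)$. This follows from the joint convexity of the divergence, by conditioning on the coupled pair.

**(F3)** If $f$ is $\lambda$-Lipschitz on the spectra of symmetric matrices $S,S'$, then $\|f(S)-f(S')\|_F\le\lambda\|S-S'\|_F$. Indeed, in terms of the eigenpairs, the squared left side equals $\sum_{i,j}(f(\mu_i)-f(\mu'_j))^2\langle v_i,v'_j\rangle^2$.

## S.2 Lemmas

The first lemma shows that penalized likelihood estimates the smoother, even when the target takes part in the selection.

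**Lemma S.1.** *Let $V_1,\dots,V_q$ be independent $N(0,C_0)$ with $C_0\succeq I$. Let $C_\alpha\succeq I$ be finitely many fixed candidates, with penalties satisfying $\sum_\alpha e^{-\ell_\alpha}\le1$. Let $\hat\alpha$ maximize (2.2). Then for every $\alpha$ and $j$,*
$$\max\Big\{\mathbb E\|C_{\hat\alpha}^{-1}-C_0^{-1}\|_F^2,\ \mathbb E|(C_{\hat\alpha}^{-1}-C_0^{-1})V_j|^2\Big\}\le8\,\mathrm{KL}(C_0,C_\alpha)+16\,\ell_\alpha/q.$$

*Proof.* Let $p$ be the $N(0,C_0)$ density. For a fixed candidate put
$$D=C_0^{-1}-C_\alpha^{-1},\qquad M=C_0^{-1}+C_\alpha^{-1}\preceq2I,\qquad X=M^{-1/2}DM^{-1/2}.$$
The two precision matrices are $M^{1/2}(I\pm X)M^{1/2}/2$. Hence $X^2\prec I$, and $\sqrt{pp_\alpha}$ equals $\det(I-X^2)^{1/4}$ times the $N(0,2M^{-1})$ density. We claim that
$$\int\sqrt{pp_\alpha}\,e^{f_\alpha}\le1\tag{S.1}$$
for each of the choices $f_\alpha\equiv\|D\|_F^2/16$ and $f_\alpha(y)=|Dy|^2/16$.

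For the first choice, $\|D\|_F^2\le4\|X\|_F^2\le-4\log\det(I-X^2)$. For the second, write $y=\sqrt2M^{-1/2}z$ with $z$ standard normal. Then $|Dy|^2=2|M^{1/2}Xz|^2\le4|Xz|^2$, and
$$\mathbb Ee^{|Xz|^2/4}=\det(I-X^2/2)^{-1/2}\le\det(I-X^2)^{-1/4}.$$
This proves (S.1).

By (S.1) and independence,
$$\mathbb E\sum_\alpha\exp\Big\{-\ell_\alpha+\sum_j\Big(f_\alpha(V_j)+\tfrac12\log\frac{p_\alpha}{p}(V_j)\Big)\Big\}\le1.$$
Keep the term $\hat\alpha$, apply Jensen's inequality, and use the definition of $\hat\alpha$. For every $\alpha$ this gives
$$\mathbb E\sum_jf_{\hat\alpha}(V_j)\le\mathbb E\Big\{\ell_{\hat\alpha}+\tfrac12\sum_j\log\frac p{p_{\hat\alpha}}(V_j)\Big\}\le\ell_\alpha+\frac q2\,\mathrm{KL}(C_0,C_\alpha).$$
Since $\hat\alpha$ is symmetric in the $V_j$, the $q$ terms on the left have equal expectations. $\square$

The second lemma produces the anchors.

**Lemma S.2.** *Let $u^\circ\sim N(0,K^\circ)$, $d=1+\operatorname{tr}\{K^\circ(K^\circ+I)^{-1}\}$ and $0<s\le1$. Let $v_1,\dots,v_n>0$ satisfy $\sum_iv_i\le2d$. There are indices $i_1,\dots,i_k$, with repetitions allowed and $1\le k\le9d/s$, such that the readings $w^\circ_l=u^\circ_{i_l}+\sqrt{v_{i_l}}\,\zeta_l$ satisfy*
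$$S:=\operatorname{Cov}(u^\circ\mid w^\circ)\preceq sI,\qquad\operatorname{tr}S\le d.$$

*Proof.* The matrix $S$ increases with $K^\circ$, because each of its quadratic forms is a minimal linear prediction error. Keeping $d$ fixed, we may therefore add a small multiple of $I$ to $K^\circ$. Thus we may assume that $\Theta=(K^\circ)^{-1}$ exists and $\operatorname{tr}(\Theta+I)^{-1}\le d$. Then $S=(\Theta+P)^{-1}$, where $P=\sum_l\mathbf e_{i_l}\mathbf e_{i_l}^T/v_{i_l}$ and the $\mathbf e_i$ are the coordinate vectors.

Start with $P=0$ and $\lambda=-1$. We add one anchor at a time and maintain
$$F=(\Theta+P-\lambda I)^{-1}\succ0,\qquad\operatorname{tr}F\le d.$$
First increase $\lambda$ by $1/(4d)$. This replaces $F$ by $G=F(I-F/(4d))^{-1}$, which satisfies $F\preceq G\preceq2F$ and
$$\operatorname{tr}G-\operatorname{tr}F=\frac{\operatorname{tr}(FG)}{4d}\le\frac{\operatorname{tr}G^2}{4d}.$$
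By the Sherman–Morrison formula, adding the anchor $i$ then lowers the trace by $(G^2)_{ii}/(v_i+G_{ii})$. For some $i$ this is at least
$$\frac{\operatorname{tr}G^2}{\sum_iv_i+\operatorname{tr}G}\ge\frac{\operatorname{tr}G^2}{4d}.$$
Adding that anchor restores the invariant.

After $k=\lceil4d(1+1/s)\rceil\le9d/s$ steps we have $\lambda\ge1/s$. Then $\Theta+P\succ I/s$ and $S\preceq F$, which proves both claims. $\square$

The third lemma charges each row only for its own list and its own residual variance. The rows may be arbitrarily dependent.

**Lemma S.3.** *Let $(u,w)$ be centred and jointly Gaussian, and let $H\ge1$. Let $\mathcal A$ be a set of matrices in which at most $e^H$ distinct pairs (row index, row) occur. Let $\hat A$ be the least squares estimator over $\mathcal A$ from $q\ge12H$ independent copies of $(u,w)$. Then for each fixed $A\in\mathcal A$,*
$$\mathbb E\|(\hat A-A)w\|^2\le C\Big\{\frac Hq\|u-Aw\|^2+\big\|\mathbb E[u-Aw\mid w]\big\|^2\Big\},$$
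*where the norm on the left is taken over a fresh $w$, with $\hat A$ fixed.*

*Proof.* Write $u-Aw=Bw+z$, where $z$ is centred Gaussian and independent of $w$. Let $\mathcal D_i$ be the set of $i$th rows $\delta$ of the matrices $A'-A$, $A'\in\mathcal A$, with $\|\delta w\|>0$. For $\delta\in\mathcal D_i$, the variable
$$G_{i,\delta}=\frac{\sum_j(\delta w_j)z_{ji}}{\{\sum_j(\delta w_j)^2\}^{1/2}}$$
is $N(0,\mathbb Ez_i^2)$. Write $\|B\|_q^2=q^{-1}\sum_j|Bw_j|^2$ and $D=\hat A-A$.

The least squares property gives $q\|D\|_q^2\le2\sum_j\langle Dw_j,z_j+Bw_j\rangle$. Split the term containing $z_j$ by rows and apply the Cauchy–Schwarz inequality. This yields
$$\|D\|_q^2\le T:=\frac8q\sum_i\max_{\delta\in\mathcal D_i}G_{i,\delta}^2+8\|B\|_q^2,$$
where an empty maximum is zero. Minkowski's inequality and the Gaussian maximal inequality give
$$(\mathbb ET^2)^{1/2}\le C\{(H/q)\|z\|^2+\|Bw\|^2\}.$$

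Comparing the two norms row by row gives $\|Dw\|^2\le\Lambda\|D\|_q^2$. Here $\Lambda$ is the maximum of at most $e^H$ variables, each distributed as $q/\chi_q^2$. For $p=\lceil H\rceil+1\le q/4$,
$$\mathbb E(q/\chi_q^2)^p=\prod_{l=1}^p\frac q{q-2l}\le2^p.$$
Hence $(\mathbb E\Lambda^2)^{1/2}\le(\mathbb E\Lambda^p)^{1/p}\le2e$. The result follows from $\mathbb E\Lambda T\le(\mathbb E\Lambda^2\,\mathbb ET^2)^{1/2}$ and $\|z\|\le\|u-Aw\|$. $\square$

## S.3 Analysis of the recursion

**Proposition S.4.** *The absolute constants $s$ and $C_*$ can be chosen so that the following holds for all lists with $\log(2n\max_i\#\Psi_i)\le H$. Run $\mathsf{Fit}$ on $m\ge1$ independent $N(0,K)$ vectors. For any $K^\circ\in\mathcal M$ put*
$$d=1+\operatorname{tr}\{K^\circ(K^\circ+I)^{-1}\},\qquad\eta=\mathsf W(K,K^\circ),\qquad b=\frac{Hd}m+\eta^2.$$

*(i) $\mathbb E\|\hat\Omega-(K^\circ+I)^{-1}\|_F^2\le C_*b$.*

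*(ii) If $m>C_*H$, some nonrandom anchor system $\alpha$ is not discarded and satisfies*
$$\mathbb E\,\mathrm{KL}(K+I,C_\alpha)+\ell_\alpha/q\le C_*b.$$

*Proof.* We use induction on $m$. In this proof $C$ denotes absolute constants that do not depend on $s$ or $C_*$.

If $m\le C_*H$, then $\hat\Omega=I$. The error in (i) is $\|K^\circ(K^\circ+I)^{-1}\|_F^2\le d\le C_*b$.

Now let $m>C_*H$, so that $q\ge m/4\ge12H$. There are at most $3n^3\max_i\#\Psi_i\le\frac38e^{3H}$ choices for each triple. Hence $\sum_\alpha e^{-\ell_\alpha}\le1$.

*Choice of the anchors.* Let $\psi_i\in\Psi_i$ generate $K^\circ$. Take a jointly Gaussian pair $u\sim N(0,K)$, $u^\circ\sim N(0,K^\circ)$ with $\|u-u^\circ\|=\eta$, and put $\eta_i=\|u_i-u_i^\circ\|$. Define
$$v_i=n^{-1}\big(1+\lfloor nd\,\eta_i^2/\eta^2\rfloor\big),$$
or $v_i=1/n$ if $\eta=0$. Since $1\le d\le n+1$,
$$nv_i\in\{1,\dots,3n^2\},\qquad\sum_iv_i\le2d,\qquad\eta_i^2/v_i\le\eta^2/d.$$
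Take the indices from Lemma S.2 and let $\alpha=(i_l,v_{i_l},\psi_{i_l})_{l\le k}$. Its penalty satisfies
$$\ell_\alpha/q\le Cb/s.\tag{S.2}$$

Let $w$ and $w^\circ$ be the readings of $u$ and $u^\circ$, formed with the same $\zeta$. Let $A$ have rows $\beta(\psi_i)$. Gaussian conditioning gives
$$u^\circ=Aw^\circ+\xi,$$
where $\xi\sim N(0,S)$ is independent of $w^\circ$, $S\preceq sI$ and $\operatorname{tr}S\le d$. The vector $\xi$ is a linear function of $u^\circ$ minus the independent vector $AN^{1/2}\zeta$. Therefore $ANA^T\preceq S\preceq sI$. So $A\in\mathcal A$, and $\alpha$ is not discarded.

Put $y=N^{-1/2}(w-w^\circ)$. Then $s\|y\|^2\le sk\eta^2/d\le9\eta^2$. The constraint defining $\mathcal A$ now gives
$$\|A'(w-w^\circ)\|\le3\eta\qquad\text{for all }A'\in\mathcal A.\tag{S.3}$$

*The weights.* We have $u-Aw-\xi=(u-u^\circ)-A(w-w^\circ)$. By (S.3),
$$\|u-Aw-\xi\|\le4\eta,\qquad\|u-Aw\|\le\sqrt d+4\eta.\tag{S.4}$$
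Also $\operatorname{Cov}(w)\succeq N$ and $\mathbb E[\xi(w^\circ)^T]=0$. Hence
$$\|\mathbb E[\xi\mid w]\|^2\le\|\mathbb E[\xi w^T]N^{-1/2}\|_F^2=\sum_l|\mathbb E[\xi y_l]|^2\le s\|y\|^2\le9\eta^2,$$
where the second inequality uses $S\preceq sI$. Thus $\|\mathbb E[u-Aw\mid w]\|\le7\eta$.

Let $\eta'=\|u-\hat Aw-\xi\|$, computed on a fresh copy with $\hat A$ fixed. Lemma S.3 and (S.4) yield
$$\mathbb E\eta'^2\le Cb.\tag{S.5}$$

*The residual covariance.* Condition on the first batch and its artificial noise. The vectors passed to the recursive call are independent and centred Gaussian. Their common covariance is within $\mathsf W$-distance $\eta'/\sqrt s$ of $S/s$.

The matrix $S/s$ is the Gram matrix of the vectors $s^{-1/2}(\psi_i-\sum_l\beta_l(\psi_i)\chi_l)$. It therefore belongs to the working model of the lists $\Psi_i'$. Its value of $d$ is at most $1+d/s\le2d/s$. The induction hypothesis and (S.5) give
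$$\mathbb E\|\tilde\Omega-(S/s+I)^{-1}\|_F^2\le C_*\Big(\frac{2Hd}{sq}+\frac{\mathbb E\eta'^2}s\Big)\le\frac{CC_*b}s.$$
The spectrum of $(S/s+I)^{-1}$ lies in $[1/2,1]$, so $S=s\,h((S/s+I)^{-1})$. On $[0,1]$ the function $h$ is nonnegative and 4-Lipschitz. By (F3),
$$\mathbb E\|\hat S-S\|_F^2\le16s^2\cdot\frac{CC_*b}{s}\le CsC_*b.\tag{S.6}$$
The factor $s$ gained here is what closes the induction.

*The candidate.* Given the first two batches, the vector $\hat Aw^\circ+\xi$ has covariance $\hat A\Sigma\hat A^T+S$. By (S.3),
$$\mathsf W(K,\hat A\Sigma\hat A^T+S)\le\|u-\hat Aw^\circ-\xi\|\le\eta'+3\eta.$$
By (F1) and (F3), $\mathsf W(S+I/2,\hat S+I/2)\le\|S-\hat S\|_F$. Apply (F2) with $t=1/2$, and then (F1) with the triangle inequality:
$$\mathrm{KL}(K+I,C_\alpha)\le\mathsf W^2(K+I/2,\,C_\alpha-I/2)\le\big(\eta'+3\eta+\|S-\hat S\|_F\big)^2.$$
Together with (S.2), (S.5) and (S.6), this gives
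$$\mathbb E\,\mathrm{KL}(K+I,C_\alpha)+\ell_\alpha/q\le C(s^{-1}+sC_*)\,b.\tag{S.7}$$

*Selection.* The vectors $V_j$ are independent of all the candidates, so Lemma S.1 applies conditionally. It bounds $\mathbb E\|\hat\Omega-(K+I)^{-1}\|_F^2$ by 16 times the right side of (S.7). The same lemma with one unpenalized candidate, together with (F2), gives
$$\|(K+I)^{-1}-(K^\circ+I)^{-1}\|_F^2\le4\eta^2.$$
The left sides of (i) and (ii) are therefore both at most $C_1(s^{-1}+sC_*)b$, where $C_1\ge4$ does not depend on $s$ or $C_*$. With $s=1/(2C_1)$ and $C_*=4C_1^2$, this equals $C_*b$. $\square$

## S.4 Proofs of the main results

*Proof of Theorem 2.1.* Choose $K^\circ\in\mathcal M$ attaining $\epsilon=\epsilon(K,\mathcal M)$. Apply the oracle smoother for $K$ to an optimally coupled signal with covariance $K^\circ$. The smoother has spectrum in $[0,1]$, so
$$\mathcal R^*(K^\circ)^{1/2}\le\mathcal R^*(K)^{1/2}+\epsilon.\tag{S.8}$$

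Suppose first that $\sigma_P^2\le\sigma_Q^2/2$, so that $\sigma_Q^2/2\le t\le\sigma_Q^2$. The inputs of $\mathsf{Fit}$ have covariance $(K+\sigma_P^2I)/t$, and its working model contains $(K^\circ+\sigma_P^2I)/t$. For this pair, the quantities in Proposition S.4 satisfy
$$d\le1+\frac{n\{\mathcal R^*(K^\circ)+\sigma_P^2\}}{\sigma_Q^2},\qquad\eta^2\le\frac{2n\epsilon^2}{\sigma_Q^2}.$$

The vectors $V_0,V_1,\dots,V_q$ are independent of each other and of the candidates. Each has law $N(0,C_0)$ with $C_0=(K+\sigma_Q^2I)/t\succeq I$. By (2.1), Lemma S.1 and Proposition S.4(ii),
$$\mathcal R(\hat r^Q,K)-\mathcal R^*(K)=\frac{\sigma_Q^4}{nt}\,\mathbb E|(\hat\Omega-C_0^{-1})V_0|^2\le\frac{32C_*\sigma_Q^2}n\Big(\frac{Hd}m+\eta^2\Big).$$
Now (2.4) follows from (S.8) and $H/m\le1$.

If $\sigma_P^2>\sigma_Q^2/2$, there are at most $e^{nH}$ candidates. Lemma S.1 and (F2) bound the regret by
$$4\epsilon^2+16\sigma_Q^2H/m\le4\epsilon^2+32\sigma_P^2H/m.$$

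For several working models, pool the candidates of those with $m>C_*H$ in the outermost selection, and add $\log n$ to every penalty. The penalty condition of Lemma S.1 still holds. Since $\log n\le H$, each penalty is at most doubled, and the same bounds follow. $\square$

*Proof of Theorem 2.2.* Put $J=L-1$, $M=\lceil n^{a/4}\rceil$ and
$$v=\min\Big\{\frac1{12},\ \frac{J(\rho+\sigma_P^2)\log M}{4m}\Big\}\ge\frac{a\Delta}{32}.$$
Split $JM$ coordinates into $J$ blocks of size $M$. Let each row $b_i$ of an $n\times JM$ matrix $B$ have exactly one nonzero entry in each block, equal to $\sqrt{v/J}$. Let $\mathcal M$ consist of all the resulting matrices $K=BB^T+\rho I$.

This is a working model with $H=\log(2nM^J)\le L\log n$ for large $n$. Its members are $L$-local and have diagonal $v+\rho\le2$. Since $BB^T$ has rank at most $JM\le2n^{a/2}$,
$$\frac\rho{1+\rho}\le\mathcal R^*(K)\le\frac\rho{1+\rho}+2n^{a/2-1}.\tag{S.9}$$
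This gives the stated bounds on $\mathcal R^*$ for large $n$.

Choose all the nonzero positions independently and uniformly. Represent task $j$ as $B\theta_j+\sqrt\rho\,z_j$, with independent standard normal vectors $\theta_j,z_j$, where $j=0$ is the target. Reveal $\theta_0,\dots,\theta_m$ to the estimator. Given these vectors, the design points yield independent problems.

Fix a point $i$ and put $\mu=b_i^T\theta_0$. Let $\mathcal F$ be generated by all the $\theta_j$ and the source responses at $x_i$. Given $\mu$, $\mathcal F$ and $Y_i^Q$, the value $r^Q(x_i)$ has mean $(\mu+\rho Y_i^Q)/(1+\rho)$ and variance $\rho/(1+\rho)$. The average risk of any estimator is therefore at least
$$\frac\rho{1+\rho}+\frac14\,\mathbb E\operatorname{Var}(\mu\mid\mathcal F,Y_i^Q).\tag{S.10}$$

Consider the nonzero position of $b_i$ in one block. Even if the other positions are revealed, the source responses carry at most
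$$\frac{mv}{2J(\rho+\sigma_P^2)}\le\frac{\log M}8$$
nats of information about it. By Fano's inequality it is guessed correctly with probability at most $1/4$ once $M\ge256$. Its posterior probabilities $\pi_1,\dots,\pi_M$ given $\mathcal F$ thus satisfy
$$\mathbb E\sum_l\pi_l^2\le\mathbb E\max_l\pi_l\le1/4.$$
Summing over the blocks gives $\mathbb E|\mathbb E[b_i\mid\mathcal F]|^2\le v/4$. The vector $\theta_0$ is independent of $b_i$ and all the source variables, so
$$\mathbb E\operatorname{Var}(\mu\mid\mathcal F)=v-\mathbb E|\mathbb E[b_i\mid\mathcal F]|^2\ge3v/4.$$

It remains to account for $Y_i^Q$. For a bounded variable $\mu$ observed as $y_\lambda=\sqrt\lambda\,\mu+Z$, with $Z$ independent standard normal, Guo et al. (2011) show that
$$\frac{d}{d\lambda}\mathbb E\operatorname{Var}(\mu\mid y_\lambda)=-\mathbb E\big[\operatorname{Var}(\mu\mid y_\lambda)^2\big].$$
Apply this conditionally on $\mathcal F$, when $\mu$ has finite support, and integrate up to $\lambda=1/(1+\rho)\le1$. Marginally $\mu\sim N(0,v)$. By Jensen's inequality, observing $Y_i^Q$ lowers the expected variance by at most $\mathbb E\mu^4=3v^2\le v/4$.

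By (S.9) and (S.10), the average regret is at least $v/8-2n^{a/2-1}$. Since $\Delta\ge n^{a-1}$, this is at least $a\Delta/512$ for large $n$. $\square$

*Proof of Theorem 3.1.* After zero columns are deleted, a factor $B$ of a member of $\mathcal K_L$ has at most $nL$ columns. Its rows can be viewed as $L$-sparse vectors in $\mathbb R^{nL}$ of norm at most $n\sigma_Q$. These vectors have a $\sigma_Q/(nm)$-net with at most $(nL)^L(3n^2m)^L$ elements.

Use this net for every list. The resulting working model $\mathcal M_L$ satisfies
$$H\le CL\log(nm),\qquad\epsilon(K,\mathcal M_L)\le\epsilon(K,\mathcal K_L)+\frac{\sigma_Q}{nm}.$$
Apply Theorem 2.1 to $\mathcal M_1,\dots,\mathcal M_n$. The rounding error is absorbed by the term containing $\sigma_Q^2/n$. $\square$

*Proof of Corollary 3.2.* If $m/(L\log n)\to\infty$, apply Theorem 3.1 to the first $\min(m,n)$ sources.

Otherwise $m\le B_1L\log n$ along a subsequence, for some $B_1\ge1$. Rescale to $\sigma_Q=1$ and apply Theorem 2.2 with $a=1/2$ and $\rho=n^{-1/4}$. For large $n$ we have $\Delta\ge\rho/B_1\ge n^{-1/2}$. The covariances in that theorem lie in $\mathcal K_L$ and have $\mathcal R^*\ge1/n$. The risk ratio is therefore at least $1+c/(2B_1)$ along the subsequence. $\square$

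*Proof of Corollary 3.3.* Let $\Phi$ be a feature map of $\kappa$. Then $|\Phi(z)|=1$ and $|\Phi(z)-\Phi(z')|^2\le2B_0|z-z'|^\gamma$. The features of $K$ lie in the set
$$\{\lambda\Phi(z):|\lambda|\le n\sigma_Q,\ z\in[0,1]^p\}.$$
Grids in $\lambda$ and $z$ give a $\sigma_Q/(nm)$-net of this set with at most $(nm)^{C(p,B_0,\gamma)}$ elements. Use this net for every list and apply Theorem 2.1. $\square$
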